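# The Vector Householder Leaves Alone

Claude

*Autonomous unpublished manuscript*

**Summary.** Elton and Gardner [**3**] showed that the coordinates of a vector $x\perp col(X)$, in the basis supplied by Householder's QR factorization of $X$, can be read off from $X$ and the triangular factor. We prove their theorem in a few lines, without multiplying any reflections together. The idea is to add to $x$ a combination of the columns of $X$, chosen so that none of the reflections moves the sum. This one vector gives both the formula and the invertibility of the matrix that appears in it. With one more short lemma, the argument also covers arbitrary sign choices, arbitrary orthonormalizations and the singular case. The formulas for "independent residuals" in linear regression follow.

## 1. Introduction.

**Householder's Factorization.** How do you find out where a product of reflections sends a vector? You could multiply out the reflections and try to simplify. But if the vector happens to lie in all of the mirrors, there is nothing to do. And if you already know what the product does on some subspace, you are free to slide the vector along that subspace, in the hope of reaching all the mirrors at once. For Householder's algorithm this works, and the amount to slide is found by solving a small linear system.

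Throughout, $X$ is a real $n\times p$ matrix of rank $p<n$. As in [**3**], a superscript $(p)$ selects the top $p$ rows of a matrix or vector, and a subscript $(p)$ selects the remaining $n-p$. Householder's algorithm, recalled in section 2, produces reflections $H_1,\dots,H_p$ with

$$U^TX=\begin{bmatrix}T\\0\end{bmatrix},\qquad U^T=H_p\cdots H_1,$$

where $T$ is $p\times p$, upper triangular and non-singular. Split $U=\begin{bmatrix}U_1&U_2\end{bmatrix}$ after column $p$. Then $X=U_1T$, so the columns of $U_1$ and $U_2$ are orthonormal bases of $col(X)$ and $col(X)^\perp$ respectively. Here is the main theorem of [**3**].

**Theorem 1** (Elton and Gardner)**.** *If the algorithm uses the standard sign at every step, then $T-X^{(p)}$ is invertible, and every $x\in col(X)^\perp$ satisfies*

$$U_2^Tx=x_{(p)}+X_{(p)}\left(T-X^{(p)}\right)^{-1}x^{(p)}.$$

With other signs the inverse may not exist. Call $S$ a *generalized inverse* of $A$ if $ASA=A$. We will see that the formula holds for all choices of signs, with any generalized inverse of $T-X^{(p)}$ in place of the inverse; a particular one is constructed in [**3**]. Their second theorem allows any orthonormalization of the columns.

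**Theorem 2** (Elton and Gardner)**.** *Suppose $C$ is an invertible $p\times p$ matrix and the columns of $XC^{-1}$ are orthonormal. One can compute, in $O(p^3)$ operations, a $p\times p$ matrix $S$ with $rank(S)=rank\left(C-X^{(p)}\right)$, equal to $\left(C-X^{(p)}\right)^{-1}$ when that exists, such that*

$$M^Tx=x_{(p)}+X_{(p)}Sx^{(p)}\quad\text{for all }x\in col(X)^\perp,$$

*for some $n\times(n-p)$ matrix $M$ whose columns form an orthonormal basis of $col(X)^\perp$.*

The proof in [**3**] builds a formula for each partial product $H_k\cdots H_1$ by a block matrix induction (their Lemma 10). Invertibility comes from a separate expansion of the product into rank-one terms (their Lemmas 8 and 9). The proof of Lemma 9, and the parts of Lemma 10 needed only in the singular case, are left to the reader.

A quicker route to Theorem 1 can be assembled from the numerical literature, where it is implicit. Schreiber and Van Loan [**7**] show by induction that $U=I-VKV^T$, with the reflection vectors as the columns of $V$ and with $K$ triangular. Ballard et al. [**1**] use this to exhibit an LU factorization of $N=X-U^TX$, from which invertibility follows. Eliminating $V$ and $K$ then gives $U^T=I-N(N^TX)^{-1}N^T$, which can be applied to $x$ and simplified. This last expression is a basis-kernel representation in the sense of Sun and Bischof [**8**]. A version of it is credited to Yamamoto in [**1**], and He and Shao [**5**] give a recent account of such transformations.

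Both routes begin by finding a formula for the product of the reflections. The proof below skips that step, and the matrix algebra that follows it. All it needs to know about the $k^{th}$ reflection vector is where its first non-zero entry is.

**Residuals with Reflections.** The formula was designed for the following model.

***Regression Model:*** $Y\sim N(X\beta,\sigma^2I_n)$ with $\beta\in\mathbb R^p$ unknown. The least squares estimator is $\hat\beta$, and the residual vector $R=Y-X\hat\beta$ lies in $col(X)^\perp$.

Trading the $n$ correlated residuals for $n-p$ uncorrelated ones is an old idea; see Theil [**9**], and Golub and Styan [**4**] for the use of Householder's algorithm. In the version of [**3**], the trade is a simple correction to the last $n-p$ residuals.

**Theorem 3** (Elton and Gardner)**.** *In this model, put $a=\left(T-X^{(p)}\right)^{-1}R^{(p)}$ with $T$ from Theorem 1, or $a=SR^{(p)}$ with $S$ from Theorem 2. The vector $W=R_{(p)}+X_{(p)}a$ has distribution $N(0,\sigma^2I_{n-p})$ and satisfies $W^TW=R^TR$.*

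**Corollary 4** (Elton and Gardner)**.** *Let $Y_1,\dots,Y_n$ be i.i.d. $N(\mu,\sigma^2)$ with $n\ge2$, and let $R_j=Y_j-\overline Y$. For either fixed choice of sign, the variables*

$$W_j=R_{j+1}+\frac{R_1}{\pm\sqrt n-1},\qquad j=1,\dots,n-1,$$

*are i.i.d. $N(0,\sigma^2)$, and $\sum_{j=1}^{n-1} W_j^2=\sum_{j=1}^n R_j^2$.*

**Residuals without Reflections.** A statistician may want the independent residuals and not care which basis produced them. For that reader, section 4 of [**3**] checks the non-singular case directly, with one matrix expansion for the sum of squares and another for the covariance. In our section 4, the same sliding of $x$ reduces the matter to the Pythagorean theorem, singular case included.

## 2. Householder's Factorization.

First we recall the algorithm. Before step $k$, the first $k-1$ columns of $H_{k-1}\cdots H_1X$ are zero below the diagonal. Let $y$ be the $k^{th}$ column with its first $k-1$ entries replaced by zeros. Then $y\neq0$, since the first $k$ columns are linearly independent. Choose a sign $d_k=\pm1$ and set

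$$v_k=y+d_k\|y\|e_k,\qquad H_k=I-\frac{2v_kv_k^T}{\|v_k\|^2},$$

with $H_k=I$ if $v_k=0$. This sends $y$ to $-d_k\|y\|e_k$ and does not disturb the first $k-1$ rows or columns.

The *standard sign* is the sign of $y_k$ (either will do if $y_k=0$). It gives $|(v_k)_k|=|y_k|+\|y\|>0$, so

$$\text{the first non-zero entry of }v_k\text{ is in position }k.\tag{$*$}$$

**Lemma 5.** *If $z$ and $U^Tz$ agree in their first $p$ entries, then $z$ is perpendicular to every $v_k$, and hence $U^Tz=z$.*

*Proof.* Otherwise, take the first $k$ with $v_k^Tz\ne0$. The reflections before $H_k$ fix $z$. Then $H_k$ adds a non-zero multiple of $v_k$. By $(*)$ this changes entry $k$, and no later reflection touches that entry. So $z$ and $U^Tz$ differ in entry $k\le p$, a contradiction. □

(This is a coordinate variant of the classical fact that a product of reflections with independent normals fixes only the vectors lying in all the mirrors; compare Carter [**2**].)

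*Proof of Theorem 1.* Suppose $x\in col(X)^\perp$ and $a\in\mathbb R^p$ satisfy

$$\left(T-X^{(p)}\right)a=x^{(p)}.\tag{1}$$

Put $z=x+Xa$. Using (1) on the left, and $U_1^Tx=0$ on the right,

$$z=\begin{bmatrix}Ta\\ x_{(p)}+X_{(p)}a\end{bmatrix},\qquad U^Tz=\begin{bmatrix}Ta\\ U_2^Tx\end{bmatrix}.$$

The tops agree, so by Lemma 5 the bottoms agree:

$$U_2^Tx=x_{(p)}+X_{(p)}a.\tag{2}$$

It remains to show that $T-X^{(p)}$ is invertible, so let $a$ solve (1) with $x=0$. Then Lemma 5 says that $z=U^Tz=\begin{bmatrix}Ta\\0\end{bmatrix}$ is perpendicular to every $v_k$. Thus $Ta$ is perpendicular to $v_1^{(p)},\dots,v_p^{(p)}$, which by $(*)$ are a basis of $\mathbb R^p$. So $Ta=0$, and $a=0$. □

That finishes the main theorem. For the singular case we need to know that (1) can still be solved.

**Lemma 6.** *Let $XC^{-1}$ have orthonormal columns, and let $S$ be any generalized inverse of $A=C-X^{(p)}$. For every $x\in col(X)^\perp$, the vector $a=Sx^{(p)}$ solves $Aa=x^{(p)}$.*

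*Proof.* Since $ASA=A$, it is enough to show $x^{(p)}\in col(A)$, that is, $b^Tx^{(p)}=0$ whenever $b^TA=0$. For such $b$, the vectors $\begin{bmatrix}b\\0\end{bmatrix}$ and $XC^{-1}b$ both have length $\|b\|$, and their inner product is

$$b^TX^{(p)}C^{-1}b=b^TCC^{-1}b=\|b\|^2.$$

So they are equal. The second is perpendicular to $x$, hence $b^Tx^{(p)}=0$. □

A generalized inverse of any $p\times p$ matrix $A$ can be found in $O(p^3)$ operations. Row and column reduction give invertible $P,Q$ with $PAQ=J$, a diagonal matrix of zeros and ones. Then $S=QJP$ satisfies $ASA=A$, has the same rank as $A$, and equals $A^{-1}$ if $A$ is invertible.

*Proof of the formula for arbitrary signs.* If $(v_k)_k=0$, then $|y_k|=\|y\|$, so $y$ is a multiple of $e_k$ and $v_k=0$. Thus every non-zero $v_k$ still satisfies $(*)$. That is all the proof of Lemma 5 uses, so (1) still implies (2). By Lemma 6 with $C=T$, we may take $a=Sx^{(p)}$ for any generalized inverse $S$ of $T-X^{(p)}$. □

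*Proof of Theorem 2.* Run the algorithm on $XC^{-1}$ with every $d_k=-1$. The triangular factor has orthonormal columns and a positive diagonal, so it is $I_p$. Therefore $U^TX=\begin{bmatrix}C\\0\end{bmatrix}$. The passage from (1) to (2) never used that $T$ is triangular, so it holds with $C$ in place of $T$. Take $M=U_2$, let $S$ be the generalized inverse of $C-X^{(p)}$ constructed above, and apply Lemma 6. □

Two side results of [**3**] were not needed above, but are easily recovered.

*Remark.* For any signs, $rank\left(T-X^{(p)}\right)$ is the number $r$ of non-zero $v_k$. We saw that if $a$ is in the null space, then $Ta$ is perpendicular to every $v_k^{(p)}$. Conversely, if $Ta$ is perpendicular to them all, then every $H_k$ fixes $\begin{bmatrix}Ta\\0\end{bmatrix}$. So $Xa=U\begin{bmatrix}Ta\\0\end{bmatrix}=\begin{bmatrix}Ta\\0\end{bmatrix}$, and $a$ is in the null space. The $r$ non-zero $v_k^{(p)}$ are independent by $(*)$, so the null space has dimension $p-r$.

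*Remark.* In Theorem 2 one can make $C-X^{(p)}$ invertible by replacing $C$ with $DC$, for a diagonal matrix $D$ of signs found in $O(p^3)$ operations. Here we only repeat the known argument ([**3**, Lemma 11], or the modified LU factorization of [**1**]). In Gaussian elimination on $D-X^{(p)}C^{-1}$, the $k^{th}$ pivot is $D_{kk}$ minus a number determined by the earlier signs. Choose $D_{kk}=\pm1$ to make it non-zero.

## 3. Application to Regression.

*Proof of Theorem 3.* By Theorem 1 or 2, $W=M^TR$, where the columns of $M$ are an orthonormal basis of $col(X)^\perp$ that does not depend on $Y$. Since $R$ lies in that space, $\|W\|=\|R\|$. Since $M^TX=0$, we also have $W=M^T(Y-X\beta)$, which is normal with mean zero and covariance $\sigma^2M^TM=\sigma^2I_{n-p}$. □

*Proof of Corollary 4.* Let $X$ be the column of $n$ ones and let $C=\pm\sqrt n$. Then $a=R_1/(\pm\sqrt n-1)$ in Theorem 3. □

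## 4. Solution without Reflections, by Pythagoras.

Lemma 6 and the construction of $S$ made no use of reflections. The rest of Theorem 2 can do without them too, and then so can the $S$ version of Theorem 3 and its corollary.

*Second proof of Theorem 2.* For $x\in col(X)^\perp$, put $a=Sx^{(p)}$ and $w=x_{(p)}+X_{(p)}a$. Lemma 6 says that

$$x+Xa=\begin{bmatrix}Ca\\w\end{bmatrix},\qquad\text{so}\qquad \|x\|^2+\|Xa\|^2=\|Ca\|^2+\|w\|^2.$$

But $\|Xa\|=\|Ca\|$, because $XC^{-1}$ has orthonormal columns. Hence $x\mapsto w$ is a linear isometry from $col(X)^\perp$ to $\mathbb R^{n-p}$, and it is onto because the dimensions match. Let the $j^{th}$ column of $M$ be the vector $m_j$ that it sends to $e_j$. These columns are an orthonormal basis of $col(X)^\perp$, and $m_j^Tx=e_j^Tw$ for each $j$. So $M^Tx=w$. □

Cancelling equal lengths from the two sides is a familiar device. It is the reason a lossless network stays lossless when some of its outputs are fed back as inputs; see [**6**] for results of that kind. What it does not tell us is that, for $C=T$, the basis obtained is Householder's. That is the job of Lemma 5.

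## References

[**1**] G. Ballard, J. Demmel, L. Grigori, M. Jacquelin, H. D. Nguyen and E. Solomonik, *Reconstructing Householder vectors from Tall-Skinny QR*, Technical Report UCB/EECS-2013-175, University of California, Berkeley, 2013.

[**2**] R. W. Carter, *Conjugacy classes in the Weyl group*, Compositio Math. 25 (1972), 1–59.

[**3**] J. H. Elton and A. B. Gardner, *Householder Meets Student*, arXiv:2206.05585, 2022.

[**4**] G. H. Golub and G. P. H. Styan, *Numerical computations for univariate linear models*, J. Statist. Comput. Simul. 2 (1973), 253–274.

[**5**] Z.-A. He and M. Shao, *On two-stage Householder orthogonalization*, arXiv:2602.14449, 2026.

[**6**] V. Kostrykin and R. Schrader, *The generalized star product and the factorization of scattering matrices on graphs*, arXiv:math-ph/0008022, 2000.

[**7**] R. Schreiber and C. Van Loan, *A storage-efficient WY representation for products of Householder transformations*, SIAM J. Sci. Statist. Comput. 10 (1989), 53–57.

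[**8**] X. Sun and C. Bischof, *A basis-kernel representation of orthogonal matrices*, SIAM J. Matrix Anal. Appl. 16 (1995), 1184–1196.

[**9**] H. Theil, *The analysis of disturbances in regression analysis*, J. Amer. Statist. Assoc. 60 (1965), 1067–1079.
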